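# Global Minimum of a Quasi-Convex Function without Reflexivity: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the real Banach spaces which carry a nonconstant continuous quasi-convex function achieving its infimum on every nonempty bounded closed convex set. They are the spaces with an equivalent norm for which the norm-attaining functionals of norm one form a weak* $G_\delta$ subset of the dual ball, and every maximizing sequence of such a functional has a weakly convergent subsequence. This class contains every space with a locally uniformly rotund norm, hence every separable space, but not $\ell_\infty$. On a nonreflexive space, all these functions are locally constant on a dense open set. Consequently, a Banach space is reflexive if and only if some continuous function has exactly one minimizer on each nonempty bounded closed convex set.

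*Keywords:* Global minimum, quasi-convex function, James' theorem, locally uniformly rotund norm

## 1. Introduction and notation

Since the work of James [7], the existence of optimal solutions has been regarded as a symptom of weak compactness. Thus, the norm of a Banach space achieves its infimum on every nonempty closed convex set only when the space is reflexive.

To discuss this principle for other objectives, let $X\neq\{0\}$ be a real Banach space. We call $F:X\to\mathbb R$ *attaining* if it achieves its infimum on every nonempty bounded closed convex set. Following Bednarczuk and Penot [1], an attaining function is *well-set* if, on each such set, the distance from any minimizing sequence to the set of minimizers tends to zero. Recall that $F$ is *quasi-convex* if all the sets $[F\le t]=\{x:F(x)\le t\}$ are convex.

The problem of recognizing the objectives which can be optimized under all bounded closed convex constraints was considered by Ernst and Théra [4]. They proved that, in a reflexive space, a proper lower semi-continuous convex function achieves its supremum on all such subsets of its domain exactly when it is sequentially weakly continuous on that domain. Their criterion says nothing about nonreflexive spaces, where it is not even clear that a nonconstant continuous attaining function exists.

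The known nonlinear forms of James' theorem suggest that none does. Saint Raymond [12] showed that a proper function has relatively weakly compact sublevel sets if all its continuous linear perturbations achieve their infimum. Pérez-Aros and Thibault [11] extended this to complete locally convex spaces and to smaller families of perturbations. Tang, Zhang and Guo [13] proved that several standard existence theorems of the direct method are each equivalent to reflexivity. In all these results, however, the objective varies. Here it is fixed, and only the constraint varies.

We show that this changes the answer. Every separable Banach space, for instance $c_0$, $\ell_1$, $L_1[0,1]$ or $C[0,1]$, carries a continuous coercive quasi-convex function which achieves its infimum on every nonempty closed convex set. Moreover, such functions approximate every continuous convex function which is bounded below, uniformly on bounded sets. A single small perturbation therefore makes a convex objective solvable under all closed convex constraints at once.

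Our main result (Proposition 2.1, Section 2) characterizes the spaces in which this happens. In Section 3 we prove that they are $\sigma$-fragmentable. Among spaces with a Kadec–Klee norm, they are precisely those with an equivalent locally uniformly rotund norm. Section 4 shows what remains of James' principle: on a nonreflexive space, a continuous quasi-convex attaining function must resemble Cantor's staircase.

We write $\mathbb B_X$ for the closed unit ball, and $\operatorname{co}$, $\overline{\operatorname{co}}$ for convex and closed convex hulls. Set
$$NA=\{f\in\mathbb B_{X^*}:\langle f,x\rangle=1\text{ for some }x\in\mathbb B_X\}.$$
We consider two conditions on the norm:

**(N1)** $NA$ is a $G_\delta$ subset of $\mathbb B_{X^*}$ for the weak* topology.

**(N2)** If $f\in NA$, $x_k\in\mathbb B_X$ and $\langle f,x_k\rangle\to1$, then $(x_k)$ has a weakly convergent subsequence.

We denote by **(N2s)** the stronger form of (N2) in which the subsequence converges in norm. By normalization, (N2) and (N2s) also apply to every bounded sequence with $\|x_k\|-\langle f,x_k\rangle\to0$.

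The norm is *locally uniformly rotund* (LUR) if $\|x\|=1$, $x_k\in\mathbb B_X$ and $\|x+x_k\|\to2$ imply $x_k\to x$. It is *Kadec–Klee* if $x_k\to x$ whenever $x_k\to x$ weakly and $\|x_k\|\to\|x\|$. Every LUR norm is Kadec–Klee. Weakly compactly generated spaces, in particular separable spaces and reflexive spaces, have equivalent LUR norms ([14]; see also [3]).

Two standard facts will be used repeatedly. The first is the *sandwich theorem*: if $p$ is continuous and sublinear on $X$, and $q\le p$ is concave on a nonempty convex set $C$, then some $\ell\in X^*$ satisfies $\ell\le p$ on $X$ and $q\le\ell$ on $C$.

The second is that a sequence $(y_k)$ has no weak cluster point if there are $\varepsilon>0$ and $g_j\in\mathbb B_{X^*}$ with
$$\langle g_j,y_k\rangle=0\quad(k<j),\qquad \langle g_j,y_k\rangle\ge\varepsilon\quad(k>j).\tag{1}$$
Indeed, $(g_j)$ tends to zero pointwise on the closed span of the sequence, while $g_j\ge\varepsilon$ at any weak cluster point.

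## 2. The main result

**Proposition 2.1.** *For a real Banach space $X\ne\{0\}$, the following statements are equivalent.*

(i) *There is a nonconstant continuous quasi-convex attaining function on $X$.*

(ii) *For every continuous convex function $\Phi:X\to\mathbb R$ which is bounded below, and every $\varepsilon>0$, there is a continuous coercive quasi-convex function $F$ which achieves its infimum on every nonempty closed convex set and satisfies*
$$\Phi(x)\le F(x)\le\Phi(x)+\varepsilon(1+\|x\|)\qquad\forall x\in X.$$

(iii) *$X$ has an equivalent norm satisfying* (N1) *and* (N2).

*They hold whenever $X$ has an equivalent LUR norm.*

Clearly (ii) implies (i). The last assertion follows from the next lemma, whose (N1) part is due to Debs, Godefroy and Saint Raymond [2].

**Lemma 2.2.** *Every LUR norm satisfies* (N1) *and* (N2s).

**Proof of Lemma 2.2.** For $\|x\|=1$, choose $\eta_n(x)\in(0,1/n)$ such that $y\in\mathbb B_X$ and $\|x+y\|>2-2\eta_n(x)$ imply $\|x-y\|<1/n$. The sets
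$$O_n=\{f\in\mathbb B_{X^*}:\langle f,x\rangle>1-\eta_n(x)\text{ for some }x\text{ with }\|x\|=1\}$$
are relatively weak* open and contain $NA$. Let $f\in\bigcap_nO_n$, so that $\|f\|=1$. For each $n$, a sequence $(x_k)\subset\mathbb B_X$ with $\langle f,x_k\rangle\to1$ eventually stays in a ball of radius $1/n$. It therefore converges, and $f\in NA$. $\square$

We turn to (iii) $\Rightarrow$ (ii). Since $\varepsilon$ is arbitrary, statement (ii) is unaffected by an equivalent renorming.

**Proposition 2.3.** *If the norm of $X$ satisfies* (N1) *and* (N2), *then* (ii) *holds. If it also satisfies* (N2s), *then $F$ can be chosen well-set.*

**Proof of Proposition 2.3.** By (N1), $\mathbb B_{X^*}\setminus NA$ is the union of an increasing sequence of weak* compact sets $K_n$ containing $0$. Put
$$\sigma_n(x)=\max_{f\in K_n}\langle f,x\rangle,\qquad \delta_n(x)=\min\{1,\|x\|-\sigma_n(x)\}.$$
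The functions $\delta_n$ are continuous and vanish at $0$. As $K_n$ misses $NA$,
$$0<\delta_{n+1}(x)\le\delta_n(x)\le1\qquad\forall x\ne0.$$
Moreover, $\|\cdot\|-\delta_n=\max\{\|\cdot\|-1,\sigma_n\}$ is convex.

Write each real number as $t=\lfloor t\rfloor+\sum_{n\ge1}2^{-n}d_n(t)$, with binary digits $d_n(t)$ not eventually equal to $1$. Define the continuous functions
$$h_t=\lfloor t\rfloor+\sum_{n\ge1}2^{-n}d_n(t)\,\delta_n .$$
Then $\lfloor t\rfloor\le h_t\le t$. We claim that
$$s<t\ \Longrightarrow\ h_s\le h_t,\text{ with strict inequality on }X\setminus\{0\}.\tag{2}$$
This is clear if $\lfloor s\rfloor<\lfloor t\rfloor$. Otherwise, let $m$ be the first place where the digits differ. Then
$$h_t-h_s\ge\Big(2^{-m}-\sum_{n>m}2^{-n}d_n(s)\Big)\delta_m,$$
and the coefficient of $\delta_m$ is positive.

Every $t>s$ close enough to $s$ has the same integer part and the same first $n$ digits as $s$. Hence
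$$\forall s\in\mathbb R\quad\forall n\ge1\quad\exists t>s:\qquad h_t-h_s\le2^{-n}\delta_n.\tag{3}$$

Set $\Theta=\frac2\varepsilon\Phi+2\|\cdot\|+\theta$, where $\theta\in[0,1]$ is chosen so that $\Theta(0)\notin\mathbb Z$. Let $\varphi_t=\Theta-h_t$. Then $\varphi_t(0)\neq0$ for every $t$, and $\varphi_t=\|\cdot\|+\psi_t$, where
$$\psi_t=\frac2\varepsilon\Phi+\theta-\lfloor t\rfloor+\sum_{n\ge1}2^{-n}\big(\|\cdot\|-d_n(t)\delta_n\big)$$
is continuous and convex. Define
$$F(x)=\inf\{t\in\mathbb R:\varphi_t(x)\le0\}.$$
We show that $\frac\varepsilon2F$ has the required properties.

The bounds on $h_t$ give $\Theta\le F\le\Theta+1$, which yields coercivity and the estimate in (ii). By (2) and (3),
$$[F\le t]=[\varphi_t\le0]\qquad\forall t\in\mathbb R.\tag{4}$$
Thus $F$ is quasi-convex and weakly lower semi-continuous. If $F(x)<s$, then $\varphi_s(x)<0$: use (2) when $x\ne0$, and $\varphi_s(0)\ne0$ when $x=0$. It follows that $F\le s$ near $x$. Hence $F$ is continuous.

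Let $C$ be nonempty, closed and convex, let $c=\inf_CF$, and let $(x_k)\subset C$ be a minimizing sequence. It is bounded by coercivity. Relations (3) and (4) show that, for each $n$,
$$\varphi_c(x_k)\le2^{-n}\delta_n(x_k)\le 2^{-n}\qquad\text{for all large }k.\tag{5}$$

Suppose first that $\varphi_c(\bar x)<0$ for some $\bar x\in C$. Then $\bar x$ is a minimizer. Moreover, (5) and convexity provide $\lambda_k\to0$ in $[0,1]$ with $\varphi_c((1-\lambda_k)x_k+\lambda_k\bar x)\le0$. So the distance from $x_k$ to the set of minimizers tends to zero.

Suppose now that $\varphi_c\ge0$ on $C$, that is, $-\psi_c\le\|\cdot\|$ on $C$. The sandwich theorem gives $f\in\mathbb B_{X^*}$ with
$$0\le\|x\|-\langle f,x\rangle\le\varphi_c(x)\qquad\forall x\in C.\tag{6}$$
By (5), $\varphi_c(x_k)\to0$, so $x_k\ne0$ for large $k$. For fixed $n$ and large $k$, relations (5) and (6) yield
$$\|x_k\|-\langle f,x_k\rangle<\delta_n(x_k)\le\|x_k\|-\sigma_n(x_k).$$
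Thus $f\notin K_n$. As $n$ is arbitrary, $f\in NA$.

By (6) and (N2), a subsequence of $(x_k)$ converges weakly. Its limit belongs to $C$ and minimizes $F$ there. Under (N2s), every subsequence of $(x_k)$ has a further subsequence converging in norm to a minimizer, so $F$ is well-set. $\square$

For the converse we use, as Ernst and Théra do in [4], the closed convex hull of a sequence as a test constraint. We combine this device with Šmulian's classical compactness argument.

**Lemma 2.4.** *Let $F$ be continuous and attaining, and let $D$ be closed and convex. Let $\ell\in X^*$ and $b,c\in\mathbb R$ be such that $\ell\le b$ on $D\cap[F\le c]$. Then every bounded sequence $(u_n)\subset D$ with*
$$\langle\ell,u_n\rangle>b\quad\forall n,\qquad\limsup_nF(u_n)\le c$$
*is relatively weakly compact. If $F$ is well-set, it is relatively norm compact.*

**Proof of Lemma 2.4.** Put $C_k=\overline{\operatorname{co}}\{u_n:n\ge k\}$, and let $\bar x$ minimize $F$ on $C_1$. Then $F(\bar x)\le c$, so $\langle\ell,\bar x\rangle\le b$.

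The convex hull of the union of a compact convex set and a bounded closed convex set is closed. For each $k\ge2$ we may therefore write
$$\bar x=\lambda p+(1-\lambda)w,\qquad p\in\operatorname{co}\{u_1,\dots,u_{k-1}\},\quad w\in C_k,\quad\lambda\in[0,1].\tag{7}$$
Since $\langle\ell,p\rangle>b$ and $\langle\ell,w\rangle\ge b$, we have $\lambda=0$. Hence
$$\bar x\in\bigcap_kC_k.\tag{8}$$
The same reasoning applies to every subsequence.

Suppose that $(u_n)$ has a weak* cluster point $z\in X^{**}\setminus X$. The closed span $E$ of the sequence is separable, and it is covered by the open sets $\{x:\langle g,x\rangle\ne\langle z,g\rangle\}$, $g\in X^*$. Countably many of them, given by functionals $g_j$, already cover $E$. Pass to a subsequence along which $\langle g_j,u_n\rangle\to\langle z,g_j\rangle$ for every $j$. The corresponding point $\bar x\in E$ in (8) satisfies $\langle g_j,\bar x\rangle=\langle z,g_j\rangle$ for every $j$, a contradiction. This proves relative weak compactness.

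For the last assertion, we may assume that $u_n\to u$ weakly. Then $\bigcap_kC_k=\{u\}$, so $u$ is the only minimizer on $C_1$. We have $\ell>b$, and hence $F>c$, on each segment $(u,u_n]$. Consequently $F(u)=c$ and $F(u_n)\to c$. If $F$ is well-set, this forces $u_n\to u$ in norm. $\square$

The next statement completes the proof of Proposition 2.1.

**Proposition 2.5.** *If $X$ carries a nonconstant continuous quasi-convex attaining function $F$, then it has an equivalent norm satisfying* (N1) *and* (N2). *If $F$ is well-set, this norm also satisfies* (N2s).

**Proof of Proposition 2.5.** After a translation, we can choose $c$ with $F(0)<c<\sup_XF$. Let $\mu$ and $\mu_n$ be the gauges of
$$L=[F\le c]\qquad\text{and}\qquad L_n=[F\le c+1/n].$$
They are continuous and sublinear. As $L\subset\operatorname{int}L_n$, we have $\mu_n(x)<\mu(x)$ whenever $\mu(x)>0$.

Pick a boundary point $e$ of $L$, so that $\mu(e)=1$. Take $r>0$ such that $\mu(e+x)\ge1/2$ for $\|x\|\le r$. The function
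$$\varphi(x)=\|x\|+\mu(e+x)+\mu(e-x)-2$$
is continuous, convex and even. It vanishes at $0$ and majorizes $\|\cdot\|$. Thus $B=[\varphi\le r]$ is the unit ball of an equivalent norm, and $B\subset r\mathbb B_X$. Let $B^\circ$ be the dual ball, and set
$$\gamma_n(y)=\tfrac1n\min\{1,\ \mu(e+y)-\mu_n(e+y)\}>0\qquad(y\in B),$$
$$O_n=\{f\in B^\circ:\langle f,y\rangle>1-\gamma_n(y)\text{ for some }y\in B\}.$$
Each $O_n$ is relatively weak* open and contains the set $NA$ of the new norm.

Fix $f\in\bigcap_nO_n$, and choose $y_n\in B$ with $\langle f,y_n\rangle>1-\gamma_n(y_n)$. In particular, $\sup_Bf=1$. Let $(x_k)\subset B$ be any sequence with $\langle f,x_k\rangle\to1$. It suffices to find a weakly convergent subsequence: this gives $\bigcap_nO_n=NA$, and so both (N1) and (N2).

We have $\varphi\ge r$ on the half-space $[f\ge1]$. The Lagrange multiplier rule provides $\kappa\ge0$ with $\varphi+\kappa(1-f)\ge r$ on $X$. Hence the function
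$$u\mapsto\mu(u)-\varphi(u-e)+r-\kappa(1-\langle f,u-e\rangle)$$
is majorized by $\mu$. It is concave, because the term $\mu(u)$ cancels. By the sandwich theorem, there is $\ell\in X^*$ with $\ell\le\mu$ and
$$0\le\mu(e+x)-\langle\ell,e+x\rangle\le\kappa(1-\langle f,x\rangle)\qquad\forall x\in B.\tag{9}$$
In particular, $\ell\le1$ on $L$.

For $n>4\kappa$, relation (9) at $x=y_n$ gives
$$\langle\ell,e+y_n\rangle>t_n:=\max\{1/4,\ \mu_n(e+y_n)\}.$$
The points $u_n=(e+y_n)/t_n$ therefore form a bounded sequence with $u_n\in L_n$ and $\langle\ell,u_n\rangle>1$.

The points $v_k=(e+x_k)/\mu(e+x_k)$ form a bounded sequence in $L$, and $\langle\ell,v_k\rangle\to1$ by (9). We can thus choose an increasing sequence $(k_n)$ such that
$$w_n=\tfrac12(u_n+v_{k_n})\in L_n\qquad\text{satisfies}\qquad\langle\ell,w_n\rangle>1.$$
By Lemma 2.4, with $D=X$ and $b=1$, both $(u_n)$ and $(w_n)$ are relatively weakly compact. Since
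$$x_{k_n}=\mu(e+x_{k_n})(2w_n-u_n)-e,$$
the sequence $(x_k)$ has a weakly convergent subsequence. If $F$ is well-set, the same argument gives a norm convergent one. $\square$

## 3. Comparison with local uniform rotundity

Under either of two additional assumptions, the sufficient condition at the end of Proposition 2.1 is also necessary.

**Proposition 3.1.** *The following statements are equivalent.*

(a) *$X$ has an equivalent LUR norm.*

(b) *$X$ carries a nonconstant continuous quasi-convex well-set function.*

(c) *$X$ has an equivalent Kadec–Klee norm and carries a nonconstant continuous quasi-convex attaining function.*

We use a theorem of Troyanski [15] (see also [5]): $X$ has an equivalent LUR norm provided that, for every $\varepsilon>0$, each point of the unit sphere lies in an open half-space $H$ such that $H\cap\mathbb B_X$ is covered by finitely many sets of diameter less than $\varepsilon$.

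**Proof of Proposition 3.1.** Lemma 2.2 and Proposition 2.3 show that (a) implies (b) and (c).

A norm with (N2s) satisfies Troyanski's hypothesis. Indeed, for $f\in NA$ the face $\mathbb B_X\cap[f=1]$ is compact, and each of its neighborhoods contains $\mathbb B_X\cap[f>1-\eta]$ for some $\eta>0$. Thus (b) implies (a) by Proposition 2.5.

Assume (c). Let $\|\cdot\|_1$ satisfy (N2), and let $\|\cdot\|_2$ be Kadec–Klee. We check (N2s) for their sum. Let $f$ and $(x_k)$ be as in that condition. The sandwich theorem gives $f=f_1+f_2$ with $f_i\le\|\cdot\|_i$. Then $f_1$ belongs to the set $NA$ of $\|\cdot\|_1$, and
$$\|x_k\|_i-\langle f_i,x_k\rangle\to0\qquad(i=1,2).$$
By (N2), a subsequence converges weakly to some $x$. Along it,
$$\|x\|_2\le\lim\|x_k\|_2=\langle f_2,x\rangle\le\|x\|_2,$$
so the convergence is in norm. $\square$

Without additional assumptions we obtain a weaker necessary condition. The space $X$ is *$\sigma$-fragmentable* if, for every $\varepsilon>0$, it is a countable union of sets $X_n$ such that each nonempty subset of $X_n$ has a nonempty relatively weakly open subset of diameter at most $\varepsilon$. Jayne, Namioka and Rogers proved that $\ell_\infty$ is not $\sigma$-fragmentable (see [8, 9]).

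**Proposition 3.2.** *If the norm of $X$ satisfies* (N2), *then $X$ is $\sigma$-fragmentable. In particular, on a space containing an isomorphic copy of $\ell_\infty$, every continuous quasi-convex attaining function is constant.*

The reduction of $\sigma$-fragmentability to the existence of weak cluster points follows ideas of [9, 10].

**Proof of Proposition 3.2.** It suffices to treat $\mathbb B_X$. Call a well-ordered partition into nonempty cells *scattered* if each cell is relatively weakly open in the union of itself and the later cells. If every nonempty subset of a set $A$ has a nonempty relatively weakly open subset with a given property, then transfinite exhaustion gives a scattered partition of $A$ into cells with that property. Splitting each cell of a scattered partition in this way produces another one, in the lexicographic order.

Fix $\varepsilon>0$. We construct successively finer scattered partitions $\mathcal P_n$, starting with $\mathcal P_1=\{\mathbb B_X\}$, and we mark a point in each cell. Given $A\in\mathcal P_n$, let $y_1,\dots,y_n$ be the marked points of the cells of $\mathcal P_1,\dots,\mathcal P_n$ containing $A$. Put
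$$T_ny=\sum_{k\le n}2^{-k-1}y_k+\lambda_ny,\qquad\lambda_n=\tfrac12+2^{-n-1}.$$
We split $A$ into cells $A'$ with two properties:

(α) either $\operatorname{diam}A'\le4\varepsilon$, or some $g_n\in\mathbb B_{X^*}$ vanishes at $y_1,\dots,y_n$ and exceeds $\varepsilon$ on $A'$;

(β) some $f_n\in\mathbb B_{X^*}$ satisfies $\|T_ny\|\le\langle f_n,T_ny\rangle+4^{-n}$ for all $y\in A'$.

To see that this is possible, let $\emptyset\ne E\subset A$. If a point of $E$ is at distance greater than $\varepsilon$ from $\operatorname{span}\{y_1,\dots,y_n\}$, the Hahn–Banach theorem gives a nonempty relatively weakly open subset with (α). Otherwise, $E$ is covered by finitely many closed balls of radius $2\varepsilon$. Take a minimal such cover and remove from $E$ all the balls but one. In either case we obtain a nonempty relatively weakly open $E'\subset E$ with (α).

Let $M=\sup_{y\in E'}\|T_ny\|$. For a suitable $f_n\in\mathbb B_{X^*}$, the set
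$$\{y\in E':\langle f_n,T_ny\rangle>M-4^{-n}\}$$
is nonempty, and it has both properties.

Let $X_n$ be the union of the cells of $\mathcal P_n$ of diameter at most $4\varepsilon$. The first cell meeting a nonempty subset of $X_n$ meets it in a relatively weakly open set. It therefore remains to show that the sets $X_n$ cover $\mathbb B_X$.

Suppose that $x\in\mathbb B_X$ belongs to none of them, and let $(y_k)$ be the marked points of its successive cells. By (α) and (1), this sequence has no weak cluster point. Set
$$x_\infty=\tfrac12x+\sum_{k\ge1}2^{-k-1}y_k,$$
and take $f\in NA$ with $\langle f,x_\infty\rangle=\|x_\infty\|$. For each $n$,
$$x_\infty=\frac1{2\lambda_n}T_nx+\sum_{k>n}\frac{2^{-k-1}}{\lambda_n}T_ny_k.$$
The weights add up to $1$, and the points $x$ and $y_k$, $k>n$, lie in a single cell of $\mathcal P_{n+1}$. By (β), the corresponding weighted average of the nonnegative numbers $\|T_ny\|-\langle f,T_ny\rangle$ is at most
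$$\langle f_n-f,x_\infty\rangle+4^{-n}\le4^{-n}.$$
The weight of $y_{n+1}$ is at least $2^{-n-2}$, so
$$\|T_ny_{n+1}\|-\langle f,T_ny_{n+1}\rangle\le2^{2-n}.$$
By (N2), $(T_ny_{n+1})$ has a weakly convergent subsequence. Hence so does $(y_k)$, a contradiction.

The last assertion follows from Proposition 2.5, since $\sigma$-fragmentability passes to subspaces and is preserved by isomorphisms. $\square$

We do not know whether the Kadec–Klee assumption can be removed from Proposition 3.1(c).

## 4. Conditions which force reflexivity

The binary expansion in the proof of Proposition 2.3 produces a function of Cantor type. Outside reflexive spaces, this behavior cannot be avoided.

**Proposition 4.1.** *Let $X$ be nonreflexive, and let $F:X\to\mathbb R$ be continuous, quasi-convex and attaining. Then:*

(a) *$F$ is locally constant on a dense open subset of $X$;*

(b) *if $F$ is locally uniformly continuous, in particular if it is locally Lipschitz or convex, then $F$ is constant.*

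**Proof of Proposition 4.1.** We begin with (b). Suppose that $F$ is nonconstant, and return to the proof of Proposition 2.5. If $r$ is small enough, uniform continuity near $e$ provides numbers $\rho_n>0$ such that
$$(1+\rho_n)\frac{e+y}{\mu(e+y)}\in L_n\qquad\forall y\in B.$$
Then $\inf_B\gamma_n>0$ for every $n$, so $NA=\bigcap_nO_n$ is the whole dual unit sphere. By James' theorem [6], $X$ is reflexive, a contradiction.

Suppose now that (a) fails. There is then an open ball $U$ such that $F$ is constant on no nonempty open subset of $U$. We may assume that $F$ is bounded on $D=\overline U$. Put $m=\inf_DF$, and let $\Omega$ be the open ball of $X^{**}$ with the same center and radius as $U$. Unless otherwise stated, topological terms in $X^{**}$ refer to the norm. With $\inf\emptyset=+\infty$, define
$$\tilde F(z)=\inf\big\{t: z\in\overline{D\cap[F\le t]}^{\,w^*}\big\},\qquad W_t=[\tilde F\le t].$$
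The sets $W_t$ are convex and weak* compact, $\tilde F\ge m$, and $\tilde F=F$ on $D$. By Goldstine's theorem, $\tilde F$ is bounded on $\Omega$ and continuous at each point of $U$, and $W_t$ has nonempty interior for $t>m$.

We first show that
$$\text{for }t>m,\quad U\cap[F<t]\ \text{ is dense in }D\cap[F\le t]\text{ and weak* dense in }W_t.\tag{10}$$
The convex set $D\cap[F\le t]$ is the closure of its interior in $X$. As $F$ is not identically $t$ on any nonempty open part of that interior, the first assertion follows. If the second failed, there would be $w\in W_t$, $\ell\in X^*$ and $b<\langle w,\ell\rangle$ with $\ell<b$ on $D\cap[F\le t]$. The set $D\cap[\ell\ge b]$ would then meet $[F\le s]$ for every $s>t$, but not for $s=t$. This is impossible, since $F$ is attaining.

Call an open ball of $X^{**}$ *mixed* if it lies in $\Omega$ and $\tilde F$ is not constant on it. By connectedness, every mixed ball contains the closures of arbitrarily small mixed balls.

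*Step 1. There is a mixed ball $B_1$ whose center $z_1$ and radius $r$ satisfy $\operatorname{dist}(z_1,X)>2r$.*

Take $z\in X^{**}\setminus X$. The convex set $\Omega\cap(X+(0,\infty)z)$ misses $X$, and its closure contains $U$. Since $\tilde F$ is continuous at the points of $U$ and nonconstant on $U$, it is nonconstant on this convex set. The set therefore contains a point $z_1$ on no neighborhood of which $\tilde F$ is constant. Any sufficiently small ball centered at $z_1$ will do.

*Step 2. If $t>m$ and an open ball $B\subset\Omega$ meets both $W_t$ and its complement, then $B\setminus W_t$ contains a mixed ball.*

Otherwise, $\tilde F$ is locally constant on $B\setminus W_t$. Choose $w_0\in B\cap\operatorname{int}W_t$ and $w\in B\setminus W_t$, and put $a=\tilde F(w)>t$. Let $z$ be the last point of $W_t$ on $[w_0,w]$, and write $w=w_0+s(z-w_0)$ with $s>1$.

If $y\notin W_t$ is close enough to $z$, the segment from $y$ to $w_0+s(y-w_0)$ lies in $B\setminus W_t$ and ends near $w$. Hence $\tilde F(y)=a$. It follows that all the points of $V=[\tilde F<a]$ close enough to $z$ belong to $W_t$. As $V$ is bounded, convex and contains $z$, there is $\tau\in(0,1)$ with
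$$z+\tau(V-z)\subset W_t.$$
By (10), $w$ lies in the weak* closure of $V$. Thus $z+\tau(w-z)\in W_t$, contrary to the choice of $z$.

*Step 3. Construction of a sequence.*

We define decreasing mixed balls $B_n$, points $u_n\in U$ and functionals $g_n\in\mathbb B_{X^*}$. Suppose that $B_n$ has been chosen, together with $u_j$ and $g_j$ for $j<n$.

The span of $u_1,\dots,u_{n-1}$ is finite-dimensional, and its distance from $z_1$ exceeds $2r$. So there is $g_n\in\mathbb B_{X^*}$ vanishing on it with $\langle z_1,g_n\rangle>2r$. In particular, $g_1,\dots,g_n$ all exceed $r$ on $B_1$.

Put $M_n=\sup_{B_n}\tilde F$, and choose $t_n$ with
$$\max\Big\{\inf_{B_n}\tilde F,\ M_n-\frac1n\Big\}<t_n<M_n.$$
Write $W=W_{t_n}$. Pick $w_0\in B_n\cap\operatorname{int}W$ and $w\in B_n\setminus W$, and let $z$ be the last point of $W$ on $[w_0,w]$. Fix $\theta\in(0,1)$ such that $z+\theta(D-z)\subset B_n$.

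The point $z+\theta(w-z)$ lies outside the weak* closed set $W$. By (10) at the level $\tilde F(w)$, we can choose $u_n\in U$, weak* close to $w$, such that
$$F(u_n)<M_n,\qquad\langle g_j,u_n\rangle>r\quad(j\le n),\qquad z+\theta(u_n-z)\in B_n\setminus W.\tag{11}$$
The last relation persists when $z$ is replaced by a sufficiently close point $v\in[w_0,z)\subset B_n\cap\operatorname{int}W$. Hence, for some $\theta_n\in(0,\theta)$, the point $v+\theta_n(u_n-v)$ is a boundary point of $W$ lying in $B_n$. It also lies in the open set
$$N_n=\theta_nu_n+(1-\theta_n)\operatorname{int}W_{t_n}.$$
Applying Step 2 to a small ball around this point, we obtain a mixed ball $B_{n+1}$ of radius less than $1/n$ with
$$\overline{B_{n+1}}\subset(B_n\cap N_n)\setminus W_{t_n}.\tag{12}$$

*Step 4. Conclusion.*

Let $z_\infty$ be the common point of the balls $B_n$, and put $c=\tilde F(z_\infty)$. By (12), $t_n<c$ for every $n$. Hence (11) gives $F(u_n)<c+1/n$.

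The convex set $[\tilde F<c]$ contains every $W_{t_n}$, so it has nonempty interior, and it does not contain $z_\infty$. There is thus a nonzero $\Lambda\in X^{***}$ with
$$\Lambda\le b:=\Lambda(z_\infty)\quad\text{on }[\tilde F<c].$$
Then $\Lambda<b$ on $\operatorname{int}W_{t_n}$, and $z_\infty\in N_n$ implies $\Lambda(u_n)>b$.

By (10), the restriction $\ell=\Lambda|_X$ satisfies $\ell\le b$ on $D\cap[F\le c]$. Lemma 2.4 now shows that $(u_n)$ is relatively weakly compact. But (11) and the choice of the $g_j$ show that this sequence satisfies (1), a contradiction. $\square$

Existence of minimizers under all closed convex constraints is thus compatible with nonreflexivity. Existence together with uniqueness is not, and this requires no convexity assumption on the objective.

**Corollary 4.2.** *A real Banach space is reflexive if and only if some continuous real function on it has exactly one minimizer on every nonempty bounded closed convex set.*

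**Proof of Corollary 4.2.** On a reflexive space, take an equivalent LUR norm.

Conversely, let $F$ have the stated property. Suppose that $F(y)>t>\max\{F(x),F(x')\}$ for some $y\in[x,x']$. The closure of the component of $[x,x']\cap[F>t]$ containing $y$ is then a segment on which both endpoints minimize $F$. This is excluded, so $F$ is quasi-convex. By uniqueness, $F$ is constant on no ball, and Proposition 4.1(a) shows that the space is reflexive. $\square$

**Remark 4.3.** Proposition 2.1 adds to the differences between minimization and maximization discussed in [4]. If a nonconstant continuous quasi-convex function $F$ achieves its *supremum* on every nonempty bounded closed convex set, then $X$ is reflexive.

Indeed, assume after a translation that $F(0)<c<\sup_XF$, and let $(y_n)$ be any sequence in a closed ball on which $F>c$. Choose $u_n=s_ny_n$, with $s_n\in(0,1)$, such that
$$F(u_n)=c-\frac{c-F(0)}{2n}.$$
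Continuity at $0$ gives $\inf_ns_n>0$. The set $\overline{\operatorname{co}}\{u_n:n\ge1\}$ lies in the closure of the open convex set $[F<c]$, and a maximizer $\bar x$ of $F$ on it satisfies $F(\bar x)=c$. Hence $\lambda=0$ in (7), and (8) holds for every subsequence. As in Lemma 2.4, $(u_n)$ is relatively weakly compact. Then so is $(y_n)$, and $X$ is reflexive.
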